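# LONGEST EDGES AND THE CHINESE POSTMAN POLYHEDRON

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Edmonds and Johnson that the Chinese postman polyhedron is described by non-negativity and the odd set inequalities. The graph is first made complete. Each facet is then identified from a longest edge by one exchange along a circuit. The proof uses no algorithm, induction or matching theory. The same exchange lemma also gives Seymour's theorem on integer dual solutions when the lengths are non-negative integers and every circuit has even length.

## 1. Introduction

A postman who must walk along every edge of a connected graph and return home has to repeat enough edges to make every degree even [4]. Edmonds and Johnson [3] described the convex hull of all ways of doing so by linear inequalities, and they proved the description by means of a blossom algorithm. Shorter proofs have since been found. The shortest we know is Sebő's proof [12] of a stronger theorem of Seymour [15].

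We shall give a simpler proof. It follows the method that Lovász [7] used for the matching polytope, which is to find, for each objective function, one inequality that is tight at every optimum solution. Our observation is that, in a complete graph, this inequality can be read off from a longest edge.

The theorem is stated in Section 2, and the whole of its proof is in Section 3. In Section 4, the proof is compared with earlier ones. Section 5 derives the other forms of the theorem, and Section 6 treats integer dual solutions.

## 2. The Chinese postman polyhedron

A *graph* $G$ has a finite set $N$ of nodes and a finite set $E$ of edges, each joining two distinct nodes. Parallel edges are allowed, and two of them form a circuit. The graph need not be connected. It is *complete* if every two nodes are joined by at least one edge. An edge *meets* a set $S\subseteq N$ if exactly one of its ends is in $S$. For $x\in\mathbb R^E$, let $x(\delta S)$ be the sum of $x_e$ over the edges meeting $S$.

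Let a number $b_n\in\{0,1\}$ be given for each node $n$. Call $n$ *odd* if $b_n=1$, and call $S\subseteq N$ an *odd set* if it contains an odd number of odd nodes. A *solution* is an integer vector $x$ such that

$$x_e\ge 0,\qquad e\in E, \tag{2.1}$$

$$x(\delta\{n\})\equiv b_n \pmod 2,\qquad n\in N. \tag{2.2}$$

We regard a solution as a collection of edges with $x_e$ copies of $e$, and say that it *uses* $e$ if $x_e\ge1$. In the postman problem, $b_n$ is the parity of the degree of $n$ and $x_e$ counts the repetitions of $e$. Here the $b_n$ are arbitrary. The 0, 1 solutions are now usually called $T$-joins, where $T$ is the set of odd nodes.

Summing (2.2) over $n\in S$ shows that, for any solution $x$,

$$x(\delta S)\text{ is odd if and only if } S \text{ is an odd set}. \tag{2.3}$$

Hence every solution satisfies

$$x(\delta S)\ge 1,\qquad S\text{ an odd set}. \tag{2.4}$$

**Theorem 2.1** [3]. *For every graph $G$ and every choice of the $b_n$, the convex hull of the solutions is the set of real vectors satisfying* (2.1) *and* (2.4).

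Given *lengths* $c_e\ge0$, the length of a solution $x$ is $cx=\sum c_ex_e$. The least length of a solution is denoted by $z^*$, and a solution of that length is *optimum*. A path is *free* if all of its edges have length zero. A single node counts as a free path.

We need one standard fact about polyhedra [10, Chapter 8]: a full-dimensional polyhedron is the intersection of the half-spaces defining its facets, and each facet spans its hyperplane.

## 3. The longest edge

**Lemma 3.1.** *Let $G$ be complete, and let $c\ge0$, $c\ne0$. Suppose that some optimum solution uses a longest edge $f$, with ends $r$ and $t$. Let $S$ be the set of nodes joined to $r$ by free paths. Then $S$ is an odd set, and $y(\delta S)=1$ for every optimum solution $y$.*

**Proof.** Let $x$ be an optimum solution using $f$. Every edge meeting $S$ has positive length. Also $t\notin S$, since otherwise $x$ could be shortened by replacing $f$ with a free path.

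Suppose that an optimum solution $y$ has $y(\delta S)\ge2$. Form a graph from the edges of $x$, coloured red, and separate copies of the edges of $y$, coloured blue. All of its degrees are even, so the red edge $f$ lies on a circuit. Follow this circuit from $t$, away from $f$, until it first enters $S$, and call this path $P$. Only the last edge of $P$ meets $S$. Hence some blue edge $g$, with ends $u\in S$ and $v\notin S$, is not in $P$.

Interchange the colours along $f$ and $P$, and add to each colour a free path from the last node of $P$ back to $r$. Each colour has been altered along a closed walk, so each is still a solution. Their total length is still $2z^*$, so both are optimum.

The blue solution now contains both $f$ and $g$. Replace these two edges by a free path from $r$ to $u$ and an edge from $t$ to $v$ (no edge if $t=v$). The result is again a solution. The new edge is no longer than $f$, so the length is at most $z^*-c_g<z^*$, a contradiction.

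Thus $y(\delta S)\le1$ for every optimum $y$. Since $f$ meets $S$, we have $x(\delta S)=1$. By (2.3), $S$ is an odd set, and so $y(\delta S)=1$ for every optimum $y$. ∎

**Proof of Theorem 2.1.** Let $K$ be the convex hull of the solutions. We must show that every vector satisfying (2.1) and (2.4) is in $K$.

We may assume that $G$ is complete. Indeed, if the missing edges are added and the vector is extended by zeros, it still satisfies (2.1) and (2.4), and any convex combination of solutions giving it avoids the new edges. We may also assume that the number of odd nodes is even, since otherwise (2.4) for $S=N$ reads $0\ge1$. Joining the odd nodes in pairs then gives a solution.

The solutions are exactly the sums of a 0, 1 solution and a non-negative even vector. Hence $K$ is the sum of a non-empty polytope and $\mathbb R_+^E$. It is therefore a full-dimensional polyhedron, and each of its facets is defined by an inequality $cx\ge z^*$ with $c\ge0$, $c\neq0$. The facet is the convex hull of the optimum solutions for $c$, so these span its hyperplane.

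Let $f$ be a longest edge for this $c$. If no optimum solution uses $f$, the hyperplane is $x_f=0$. Otherwise, by Lemma 3.1, it is $x(\delta S)=1$ for an odd set $S$. Since (2.1) and (2.4) hold on $K$, every facet of $K$ is defined by one of these inequalities, and the theorem follows. ∎

## 4. Earlier proofs

The original proof [3] constructs optimum primal and dual solutions together, and it requires the verification of the blossom algorithm. Another proof considers an extreme point of (2.1) and (2.4). It shrinks each side of a tight cut, applies induction twice and glues the results, with a separate counting argument when only single nodes give tight cuts. See [1, Chapter 2], and [9] for the same plan applied to perfect matchings.

The closest work is Sebő's [12], which is presented in [11, Chapter 29] and developed in [13, 14]. It treats bipartite graphs with unit lengths, in the following steps.

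1. The lengths on an optimum solution are changed to $-1$, and a shortest path with as few edges as possible is chosen.
2. The circuits through an end of that path are analysed, according to where they meet the path.
3. The star of that end is contracted, the remaining solution is shown to be still optimum, and induction is applied.

Theorem 2.1 is then obtained by scaling rational lengths, subdividing the edges, and passing from the min-max relation to the polyhedron.

The idea of finding the cut at an extreme node is Sebő's, and Lemma 3.1 is a relative of his lemma. In fact, if the lengths are negated on an optimum 0, 1 solution, our $r$ and $t$ are the ends of a shortest path. The simplification comes from combining completeness with the facet method of [7]. Completeness turns the extreme path into a single edge, so that the analysis of step 2 is replaced by the comparison of two edge lengths. The facet method disposes of the case in which that edge is unused, and it asks for only one cut. Thus the contraction, induction, scaling and subdivision are all unnecessary.

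Two other ingredients are old. Exchanging along a circuit goes back to Guan [4]. Adding edges until the structure becomes visible is the device of the proofs of Tutte's theorem in [16] and [6].

## 5. Other forms of the theorem

In [3], the congruences (2.2) are also written as equations

$$x(\delta\{n\})-2w_n=b_n,\qquad w_n\ge0,\qquad n\in N. \tag{5.1}$$

The convex hull of the integer pairs $(x,w)$ satisfying (2.1) and (5.1) is given by (2.1), (2.4) and (5.1). To see this, note that the equations determine $w$ as an affine function of $x$. The map $x\mapsto(x,w)$ takes the solutions onto these integer pairs, and it preserves convex combinations. Finally, $w_n\ge0$ follows from (2.1) for an even node and from (2.4) for an odd node.

Suppose next that a solution exists and that $c\ge0$. By Theorem 2.1 and linear programming duality, there are numbers $\lambda_S\ge0$, one for each odd set, such that

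$$\sum\{\lambda_S: e\text{ meets }S\}\le c_e,\quad e\in E,\qquad\text{and}\qquad\sum_S\lambda_S=z^*. \tag{5.2}$$

By complementary slackness, a solution $x$ is optimum if and only if the inequality in (5.2) is tight for every edge it uses and $x(\delta S)=1$ whenever $\lambda_S>0$. These are the optimality conditions of [3].

If every node is odd, the solutions lying on the face $x(\delta\{n\})=1$, $n\in N$, are the perfect matchings. Thus Edmonds' description of the perfect matching polytope [2] is a consequence of Section 3.

The proof does not supply a new combinatorial algorithm. Polynomial-time solvability for rational $c\ge0$ does follow from Theorem 2.1 and two known results. For rational $x\ge0$, an odd set minimizing $x(\delta S)$ can be found in polynomial time [8], so (2.1) and (2.4) can be separated in polynomial time. The ellipsoid method then finds an optimum vertex in polynomial time [5], and by Theorem 2.1 this vertex is a solution.

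## 6. Integer dual solutions

Sebő's argument gives an integer solution of (5.2) when the circuits have even length. We show that Lemma 3.1 gives this as well. The induction follows the pattern of [12], and it is not needed for Theorem 2.1.

**Theorem 6.1** [15]. *Suppose that a solution exists, that the lengths are non-negative integers, and that every circuit has even length. Then there is a list of $z^*$ odd sets, with repetitions allowed, such that each edge $e$ meets at most $c_e$ of them.*

**Proof.** Since all circuits have even length, the edges of odd length are exactly those meeting some set $U$. By (2.3), the lengths of all solutions have the same parity. Join each non-adjacent pair of nodes by a new edge, longer than $z^*$, whose length is odd exactly when it meets $U$. This preserves $z^*$ and the hypotheses. We may therefore assume that $G$ is complete, and we use induction on $|N|+\sum c_e$. The case $z^*=0$ is trivial, so let $z^*>0$.

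If some edge has length zero, identify its ends, add their numbers $b_n$ modulo 2, and discard the resulting loops. A solution in the smaller graph gives one in $G$ on adding that edge if necessary, so $z^*$ is unchanged. A list for the smaller graph gives a list for $G$. Hence we may assume that all $c_e\ge1$.

Suppose that no optimum solution uses any longest edge, and let $f$ be such an edge. An optimum solution uses some shorter edge, so $c_f\ge2$. Every solution using $f$ has length at least $z^*+2$, and the minimum for non-negative lengths is always attained by a 0, 1 solution. Hence lowering $c_f$ by 2 leaves $z^*$ unchanged, and induction applies.

Otherwise, Lemma 3.1 gives an odd node $r$ at which every optimum solution has exactly one edge. Form $c'$ by lowering by 1 the length of each edge at $r$. All circuits still have even length. An optimum solution $x$ for $c$ is a 0, 1 vector, and $c'x=z^*-1$. We claim that $x$ is also optimum for $c'$.

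If not, some 0, 1 solution $y$ has $c'y<c'x$. The edges on which $x$ and $y$ differ split into edge-disjoint circuits, and switching $x$ along one of them gives a solution $x'$ with $c'x'<c'x$. By parity, $c'x'\le z^*-3$. At most three edges of $x'$ meet $r$, so

$$z^*\le cx'=c'x'+x'(\delta\{r\})\le z^*.$$

Thus $x'$ is optimum for $c$ and has three edges at $r$, a contradiction.

By induction, there is a list of $z^*-1$ odd sets for $c'$. Adjoining $\{r\}$ completes the list for $c$. ∎

Applying Theorem 6.1 to $2c$ gives the known fact that, whenever a solution exists and the lengths are non-negative integers, the $\lambda_S$ in (5.2) can be taken to be multiples of $\tfrac12$ (see [11, Chapter 29]).
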